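\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}

\title{Tight Inlier Regret for Stochastic Bandits \\ with Bursts of Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret that a stochastic bandit algorithm incurs on uncorrupted rounds when an adversary controls $C$ other rounds.
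This regret is known to be linear in $C$ in the worst case.
We determine it up to logarithmic factors when the corrupted rounds form $S$ bursts and the player knows $S$ and $C$.
With $K$ arms, the corruption costs $\min\{C,\sqrt{KSC}\}$ against an adaptive adversary and $\min\{C,\sqrt{(K+S)C}\}$ against an oblivious one.
The linear barrier can thus be beaten by polynomial factors, and the number of arms must multiply the number of bursts exactly when the adversary can watch the player.
\end{abstract}

\section{Introduction}

We study stochastic multi-armed bandits in which an adversary may overwrite the rewards of some rounds, a model due to \citet{LMP18}.
\citet{GKT19} showed that with $K$ arms, $C$ corrupted rounds add only $O(KC)$ to a polylogarithmic regret bound.
\citet{ZS21} reduced this term to $O(C)$, which is optimal.

\citet[Section~5.2]{GKT19} also argued that in applications such as click fraud, the player should be judged only on the uncorrupted rounds, which they call \emph{inliers}.
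They observed that the inlier regret is still $\Omega(C)$, and concluded that no $\sqrt{T}$-type guarantee can hold for it at every corruption level.
Their example, however, turns the corruption on or off in about every other round.
At the opposite extreme they considered corruption confined to a prefix, for which their bound is again linear in $C$.
Fraud campaigns and outages lie between these extremes, since they come in bursts.
How far below $C$ can the inlier regret be pushed in that case?
And does the number of arms, which was eventually removed from the term $KC$, have to come back?

\subsection{The model}

A player pulls one of $K$ arms in each of $T$ rounds.
Arm $i$ has an unknown mean $\mu_i$, and its gap to the best arm $i^\star$ is $\Delta_i$.
We write $H=\sum_{i\ne i^\star}1/\Delta_i$.
An adversary controls a hidden set of at most $C$ rounds, which is a union of at most $S$ intervals.
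The player pays the gap of the chosen arm on every other round.
Taking $S=C$ puts no restriction on the timing, and $S=1$ includes the prefix model.

The best earlier bounds that we know of are $\wt O(\min\{H,\sqrt{KT}\}+C)$, which ignores the bursts, and $\wt O(\sqrt{KST})$, which treats each stretch of inliers as a new problem.%
\footnote{The notations $\wt O$, $\wt\Omega$ and $\wt\Theta$ hide powers of $\log T$. We have not tried to optimize these powers.}

\subsection{Our results}

\begin{thm*}[Theorems~\ref{thm:lower} and~\ref{thm:upper}, informal]
When $S$ and $C$ are known, expected inlier regret $\wt O(\min\{H,\sqrt{KT}\}+\Gamma)$ is achievable, where
\begin{equation}\label{eq:gamma}
\Gamma=\begin{cases}
\min\{C,\sqrt{KSC}\} & \text{against adaptive adversaries,}\\[2pt]
\min\{C,\sqrt{(K+S)C}\} & \text{against oblivious adversaries.}
\end{cases}
\end{equation}
In both cases the term $\Gamma$ is optimal up to logarithmic factors.
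In particular, the minimax inlier regret is $\wt\Theta(\sqrt{KT}+\Gamma)$.
\end{thm*}

Two examples show the size of the effect.
With two arms and $T^{1/4}$ bursts of length $\sqrt T$, the earlier bounds give $T^{3/4}$ and $T^{5/8}$, whereas the right answer is $\sqrt T$.
Next, let $K\le\sqrt T$ and let half of all rounds be corrupted in $K$ bursts.
Against an oblivious adversary the regret is still $\wt O(\sqrt{KT})$, as if there were no corruption.
An adaptive adversary forces $\Omega(K\sqrt T)$.
No such gap exists when corruption is measured by $C$ alone.

The lower bound uses an adversary that leaves a constant fraction of the rounds untouched, yet makes the feedback \emph{exactly} that of a different instance.
The upper bound uses a new algorithm, ENCORE, which finds the best arm more quickly each time it is lost.
The parameter $C$ cannot in general be withheld from the player.
For example, any algorithm with regret $\wt O(\sqrt{KT})$ on uncorrupted instances has inlier regret $\wt\Omega(\min\{C,SC\sqrt{K/T}\})$ against adaptive bursts (Section~\ref{sec:unknown}).

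\subsection{Related work}

Work on corrupted bandits has mostly concerned the regret over all rounds.
\citet{HC25} remove the factor $K$ from the BARBAR algorithm of \citet{GKT19}, and \citet{JZ26} combine an $O(C)$ term with the exact Lai--Robbins constant for Gaussian rewards.
When all rounds count, a single burst already costs $\Omega(C)$.
Regret on inliers has also been studied in online convex optimization \citep{ESKK21}, with a cost linear in the number of outliers.

Bursts can be viewed as changes of environment.
The algorithm Exp3.S \citep{ACFS02} has small regret on each fixed interval \citep{LWAL18}, which gives the $\wt O(\sqrt{KST})$ bound above for bursts fixed in advance.
\citet{GM11} proved a trade-off between stationary regret and regret after one change, and Lemma~\ref{lem:prefix} is a version of their argument.
\citet{MZ21} showed that adaptive adversaries obstruct adaptation to the number of switches.
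Testing arms at random times and at several accuracies is an idea of \citet{AGO19}, and our alarms are the cumulative sums of \citet{Page54}.

Reusing past winners goes back to \citet{BW02} in the full-information setting.
With bandit feedback, \citet{ZLDW19} benefit from such memory when losses are sparse, and \citet{Azizi22} do so when all optimal arms come from a small set.
We assume nothing about what happens inside a burst.
ENCORE's rule for storing and reusing winners is, to our knowledge, new.

Finally, \citet{QV18} showed that in estimation from untrusted batches of size $b$, the effect of contamination shrinks by a factor $\sqrt b$.
This is the phenomenon behind the term $\sqrt{SC}$.
Hiding one distribution inside a mixture is standard in robust statistics, and Lemma~\ref{lem:mask} does this sequentially, against a player who chooses what to observe.

\section{Setup: Stochastic MAB with Bursts of Corruption}

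Let $2\le K\le T$ and $1\le S\le C\le T$ be integers.
An instance is a distribution on $[0,1]^K$ with mean vector $\mu$ and a unique best arm $i^\star$.
Put $\mu^\star=\mu_{i^\star}$ and $\Delta_i=\mu^\star-\mu_i$.
Round $t$ has three parts:
\begin{enumerate}[label=(\roman*)]
\item A reward vector $R^t$ is drawn from the instance, independently of the past.
\item The adversary sees $R^t$. It either lets $\wt R^t=R^t$, or \emph{corrupts} the round and picks any $\wt R^t\in[0,1]^K$.
\item The player, who sees neither vector, picks $i_t$ and observes $\wt R^t_{i_t}$.
\end{enumerate}
Let $\cC$ be the set of corrupted rounds. Its maximal intervals are the \emph{bursts}.
An \emph{$(S,C)$-adversary} always has $|\cC|\le C$ and at most $S$ bursts.
The inlier regret is
\[
\Rin=\sum_{t\le T,\ t\notin\cC}\Delta_{i_t}.
\]

\paragraph{Remarks.}
An \emph{adaptive} adversary sees the player's past choices, as in \citet{GKT19}.
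An \emph{oblivious} one does not.
Both may randomize and use the stochastic rewards drawn so far, and a corrupted round may happen to have $\wt R^t=R^t$.
Section~\ref{sec:alt} transfers the minimax rates to the definition of \citet{GKT19}, which uses realized rewards in place of gaps.

\section{Lower Bounds}

In this section we show that the term $\Gamma$ of \eqref{eq:gamma} is necessary, and that it cannot be absorbed into the usual term $\wt O(H)$.

\begin{thm}\label{thm:lower}
In either model, for every algorithm there are an instance with $H=O(K+\Gamma/S)$ and an $(S,C)$-adversary such that $\Ex[\Rin]=\Omega(\Gamma)$.

Moreover, suppose that an algorithm guarantees $\Ex[\Rin]\le\alpha H+G$ for all instances and all $(S,C)$-adversaries, where $\alpha\ge1$ and $G\ge0$ do not depend on the instance.
Then $\alpha K+G=\Omega(\Gamma/\sqrt\alpha)$.
\end{thm}

Together with the $\Omega(\sqrt{KT})$ bound for uncorrupted instances \citep{ACFS02}, this gives the minimax lower bound.

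The adversary will toss a coin for each of $S$ windows.
On heads it does nothing until the evidence for the best arm becomes noticeable.
On tails it produces exactly the opposite evidence.
An adaptive adversary needs to cancel only the rewards that the player actually sees, which saves a factor $K$ in the amount of evidence.
Throughout the section $b=\lfloor C/S\rfloor$, so $C/2\le Sb\le C$.

\begin{lem}\label{lem:mask}
Let $0<\eps\le1/12$.
Let $P$ consist of independent Bernoulli arms, where arm $i$ has mean $1/2$ and no mean exceeds $1/2+\eps$.
Obtain $Q$ by raising the mean of arm $i$ to $1/2+2\eps$.
Let $n$ be the expected number of pulls of $i$ in the first $Sb$ rounds on uncorrupted $P$.
Then some $(S,C)$-adversary on $Q$ forces
\[
\Ex[\Rin]\ge\frac\eps4\big(Sb-144\eps^2bm-n\big),
\]
where $m=n$ in the adaptive model and $m=Sb$ in the oblivious model.
\end{lem}

\begin{proof}
Cut the first $Sb$ rounds into $S$ windows of length $b$.
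Only arm $i$ will be altered, and we write $y_t=\wt R^t_i\in\{0,1\}$.
In the adaptive model a round is \emph{watched} if $i_t=i$.
In the oblivious model every round is watched.

In each window, a number $Z$ starts at $1$.
After each watched round that begins with $Z\le3/2$, it is replaced by
\[
Z'=Z\,\big(1+4\eps(2y_t-1)\big).
\]
Thus $0<Z\le2$, and $Z$ freezes once it exceeds $3/2$.
The adversary tosses a fair coin at the start of the window.
As long as $Z\le3/2$, it acts as follows.
\begin{itemize}
\item On heads, it does not corrupt.
\item On tails, it corrupts and sets $y_t=1$ with probability $\frac12-2\eps\frac{Z}{2-Z}\in[0,\frac12]$.
\end{itemize}
Once $Z>3/2$, it corrupts the rest of the window and makes each $y_t$ a fair bit.
This uses at most one burst per window.
When all rounds are watched, the rule does not involve the player's choices.

Fix the player's random coins, and let the transcript consist of the choices, the observed rewards and the watched values $y_t$.
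Condition on the earlier windows.
Given heads, the density of the window's transcript so far, relative to its law on uncorrupted $P$, is $Z$.
Given tails, each update multiplies the density by
\[
1-4\eps(2y_t-1)\frac{Z}{2-Z}=\frac{2-Z'}{2-Z},
\]
so the density is $2-Z$.
The two densities average to $1$.
Hence the transcript has the same law as on uncorrupted $P$, and the conditional probability of heads is $Z/2$.

Let $F$ be the event that $|Z-1|\le1/2$ throughout a given window.
For a round $t$ of this window, with $Z$ taken at the start of the round,
\[
\Pr[t\notin\cC,\ i_t\ne i]
=\Ex_P\Big[\tfrac Z2\,\mathbf 1\{Z\le\tfrac32,\ i_t\ne i\}\Big]
\ge\tfrac14\big(1-{\Pr}_P[F^c]-{\Pr}_P[i_t=i]\big).
\]
Under $P$, the process $Z$ is a martingale.
It moves only on watched rounds, and then by at most $6\eps$.
By Kolmogorov's maximal inequality, $\Pr_P[F^c]$ is at most $4\cdot36\eps^2$ times the expected number of watched rounds in the window.
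Every arm other than $i$ has gap at least $\eps$ in $Q$.
Summing over all rounds gives the claim.
\end{proof}

A player with small regret on $P$ must neglect some arm, and the adaptive adversary can hide that arm.

\begin{lem}\label{lem:adaptive}
For every algorithm and $B>0$, there is an instance with $H=O(K+B/S)$ on which either the uncorrupted expected regret exceeds $B$, or an adaptive $(S,C)$-adversary forces $\Ex[\Rin]=\Omega(\min\{C,KSC/B\})$.
\end{lem}

\begin{proof}
Let $\eps=\min\{\frac1{12},\frac{(K-1)S}{576B}\}$ and let $P$ have means $(\frac12+\eps,\frac12,\dots,\frac12)$.
Both $P$ and the instances $Q$ of Lemma~\ref{lem:mask} have $H\le K/\eps=O(K+B/S)$.
Suppose that the regret on uncorrupted $P$ is at most $B$.
Then some arm $i\ne1$ has $n\le B/((K-1)\eps)$, and so $144\eps^2n\le S/4$.
If $n\le Sb/2$, Lemma~\ref{lem:mask} gives $\Ex[\Rin]\ge\eps Sb/16$.
Otherwise the regret on $P$, against the adversary that does nothing, is at least $\eps Sb/2$.
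In both cases it is $\Omega(\eps C)$.
\end{proof}

The last ingredient shows that even one burst is costly on instances with constant gaps.

\begin{lem}\label{lem:prefix}
For every algorithm and $B\ge K$, there is an instance with $H\le2K$ on which either the uncorrupted expected regret exceeds $B$, or corrupting a fixed prefix of at most $C$ rounds forces $\Ex[\Rin]\ge\frac14\lfloor KC/(9B)\rfloor$.
\end{lem}

\begin{proof}
Suppose that the regret is at most $B$ on the deterministic instance $(\frac12,0,\dots,0)$.
Let $k=\lceil4B/(K-1)\rceil\le9B/K$, and consider the first $k$ windows of length $\lfloor C/k\rfloor$.
Arms other than $1$ get at most $2B$ pulls in expectation.
So for some $i\ne1$ and some window, arm $i$ is pulled in that window with probability at most $1/2$.
Now let the true reward of $i$ be $1$, and corrupt it to $0$ before the window.
With probability at least $1/2$ the player avoids $i$ for the whole window, and pays at least $1/2$ per round.
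\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the adaptive model, the first claim is Lemma~\ref{lem:adaptive} with $B=\Gamma$.

Let $\Gamma_0=\min\{C,\sqrt{KC}\}$.
If $\Gamma_0\ge9$, then Lemma~\ref{lem:prefix} with $B=\max\{K,\sqrt{KC}\}$ gives regret $\Omega(\Gamma_0)$ on an instance with $H\le2K$.
In the oblivious model $\sqrt{SC}\le\Gamma\le\Gamma_0+\sqrt{SC}$, so this proves the first claim when $\Gamma_0\ge9\sqrt{SC}$.
Otherwise, apply Lemma~\ref{lem:mask} to the means $(\frac12,\frac12,0,\dots,0)$ with $\eps=1/(24\sqrt b)$, choosing $i\in\{1,2\}$ with $n\le Sb/2$.
The regret on $Q$ is at least $\eps Sb/16=\Omega(\sqrt{SC})=\Omega(\Gamma)$, and $Q$ has $H=O(K+\sqrt{C/S})=O(K+\Gamma/S)$.

For the second claim, the first one gives $\alpha(K+\Gamma/S)+G=\Omega(\Gamma)$.
If $S$ exceeds a large constant times $\alpha$, this implies $\alpha K+G=\Omega(\Gamma)$.
If not, we use $\alpha K+G=\Omega(\Gamma_0)$, which follows from the previous paragraph when $\Gamma_0\ge9$ and is trivial otherwise.
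Since $\Gamma\le\sqrt{2S}\,\Gamma_0$ in both models, the claim follows.
\end{proof}

\section{The ENCORE Algorithm}

We first give an algorithm whose guarantee does not depend on $C$ at all.
It keeps a \emph{leader}, together with a \emph{bar} $\theta$ that is meant to be a lower bound on the leader's mean.
If the leader underperforms, the bar is reset to zero.
Randomly drawn \emph{challengers} try to raise the bar, and are dismissed quickly if they fall below it.

Drawing challengers uniformly would mean a search through all $K$ arms after each burst.
Instead, every win earns an arm one more lottery ticket.
An arm with $k$ tickets is found $k$ times faster, so the searches for $i^\star$ add up to a harmonic sum.
The danger is that a burst may produce many tickets for bad arms.
We therefore file each ticket by the time elapsed since the previous win, and use it only when about as much time has elapsed again.
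Pools for long waits are necessarily small, while pools for short waits go out of use soon after a burst ends.

Set $\kappa=1$ in the oblivious model and $\kappa=S$ in the adaptive model.
The other parameters are positive integers $\rho=2^J$, $\lambda$ and $\tau$ such that
\begin{equation}\label{eq:params}
\lambda\rho^2\text{ divides }\tau,\qquad \tau\ge2\lambda K\kappa\rho^2,\qquad \lambda\ge20\ln\tau .
\end{equation}
The algorithm runs for $\tau$ \emph{steps} of $J+1$ rounds each.
Round $j\in\{0,\dots,J\}$ of each step belongs to \emph{lane} $j$, for which we put
\[
\eps_j=2^{-j},\qquad n_j=\lambda/\eps_j^2,\qquad q_j=\rho\eps_jn_j/\tau .
\]
Lane $j$ cuts the steps into consecutive \emph{slots} of $n_j$ steps, so slots of different lanes are nested.
A slot has \emph{age} $a$ if it is the $a$-th slot since the last win in its lane, or since the start if there has been none.
It is \emph{young} if $a<2\rho\eps_j$.
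We write $\theta^0$ for the bar at the start of a slot.

\begin{algorithm}[t]
\caption{ENCORE: past winners are called back}
\label{alg:encore}
\begin{algorithmic}[1]
\STATE Set the leader to arm $1$, and set $\theta=0$ and $W=0$.
\STATE Put $\kappa$ tickets for each arm in each pool $\pool_{j,d}$, for $0\le j\le J$ and $0\le d\le\log_2\tau$.
\FOR{steps $1,\dots,\tau$}
  \FOR{each lane $j$ that starts a slot of age $a\ge2\rho\eps_j$}
    \STATE Draw at most one ticket from $\pool_{j,\lfloor\log_2a\rfloor}$, each with probability $q_j$, and put it back. Its arm is the challenger of this slot.
  \ENDFOR
  \FOR{$j=0,\dots,J$}
    \IF{the current slot of lane $j$ has an undismissed challenger}
      \STATE Pull it and record the deficit $\theta-r$, where $r$ is the observed reward.
      \STATE Dismiss it if some suffix of its deficits in this slot sums to more than $n_j\eps_j/2$.
    \ELSE
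      \STATE Pull the leader, observe $r$, and set $W=\max\{0,W+\theta-r-1/\rho\}$.
    \ENDIF
  \ENDFOR
  \FOR{each lane $j$ that ends a slot with an undismissed challenger $i$}
    \STATE Let its \emph{score} $x$ be its average reward in the slot, minus $\eps_j/2$.
    \STATE If $x>\theta$, make $i$ the leader and set $\theta=x$.
    \STATE If $x>\theta^0+\eps_j$, declare a \emph{win} and add a ticket for $i$ to the pool it came from.
  \ENDFOR
  \STATE If $W>\lambda\rho$, \emph{reset}: set $\theta=0$ and $W=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:encore}
Against any adversary with at most $S$ bursts, Algorithm~\ref{alg:encore} satisfies
\[
\Ex[\Rin]=O\Big(\lambda^6\Big((K\kappa+S)\rho+\frac\tau\rho\Big)\Big).
\]
\end{thm}

We begin the proof by checking that the lottery is well defined.

\begin{lem}\label{lem:pool}
Each pool holds at most $\tau$ tickets.
In a slot of lane $j$ with age $a\ge2\rho\eps_j$, the probabilities of the tickets sum to at most $\min\{1,\ q_jK\kappa+2\rho\eps_j/a\}$.
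\end{lem}

\begin{proof}
Each ticket added to $\pool_{j,d}$ ends a run of at least $2^d$ slots, and these runs are disjoint.
Thus $|\pool_{j,d}|\le K\kappa+2^{-d}\tau/n_j\le\tau$, and $q_j|\pool_{j,d}|\le q_jK\kappa+2^{-d}\rho\eps_j$.
The first term is at most $1/2$ by \eqref{eq:params}.
For $d=\lfloor\log_2a\rfloor$ we have $2^d>a/2$.
We also have $2^d\ge2\rho\eps_j$, because $2\rho\eps_j$ is a power of two.
\end{proof}

A step or slot is \emph{clean} if none of its rounds, in any lane, is corrupted.
For a slot of lane $j$ we use the following terms.
\begin{itemize}
\item A ticket is \emph{live} if its arm has mean above $\theta^0+\eps_j$.
If a pool has $k$ live tickets, the $\lceil k/2\rceil$ with the highest means are \emph{strong}, with ties broken in a fixed way.
\item The slot is \emph{needy} if it is not young and $\theta^0<\mu^\star-2\eps_j$.
\item In the oblivious model, a needy slot is \emph{eligible} if it is clean.
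In the adaptive model, it is eligible if it does not immediately follow a corrupted round.
\item If the slot is eligible and $i^\star$ is drawn from a pool holding $k$ tickets for $i^\star$, put $Y=1/k$.
Otherwise put $Y=0$.
\end{itemize}

In the oblivious model, all rewards and corruptions are independent of the player's coins, so we may reveal them in advance when analyzing the draws.
In both models, then, eligibility is determined before the draw.
The conditional mean of $Y$ is $q_j$ for eligible slots and zero for the others.

Let $\cE$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item For each arm, each lane $j$ and each range of at most $n_j$ steps, the arm's stochastic rewards on the lane-$j$ rounds of the range sum to within $n_j\eps_j/2$ of their expectation.
\item For each interval of rounds, $|\sum_t(R^t_{i_t}-\mu_{i_t})|\le m/\rho+\lambda\rho$, where the sum is over the $m$ leader pulls in the interval.
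\item For each lane and each range of consecutive slots, both inequalities of Lemma~\ref{lem:count} hold for $Y$ and for the indicators of drawing a ticket, a live ticket and a strong ticket.
\end{enumerate}
There are at most $2\tau^4$ conditions.
By Appendix~\ref{sec:conc}, each fails with probability at most $2e^{-\lambda/2}\le2\tau^{-10}$.
The failure of $\cE$ therefore adds $O(1)$ to the expected regret, and we assume $\cE$ for the rest of this section.

\begin{lem}\label{lem:clean}
Consider a clean slot of lane $j$ with challenger $i$.
\begin{enumerate}[label=(\alph*)]
\item If $i$ is dismissed, then $\theta>\mu_i$ during some step of the slot. Otherwise its score lies in $[\mu_i-\eps_j,\mu_i]$.
\item If the slot is needy and $i=i^\star$, then it ends in a win.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is immediate from (E1).
For (b), any slot that ends strictly inside this one is contained in it, and hence is clean.
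By (a) its score is at most $\mu^\star$.
The bar thus stays at most $\mu^\star$, and $i^\star$ is not dismissed.
Its score is at least $\mu^\star-\eps_j>\theta^0+\eps_j$.
\end{proof}

Cut each maximal run of clean steps after every reset, and call the pieces \emph{stretches}.
The bar does not decrease from step to step within a stretch.
A slot is \emph{interior} if it is contained in a stretch.
Each stretch meets at most two non-interior slots of each lane.

\begin{lem}\label{lem:stretch}
There are at most $(S+1)(J+3)=O(\lambda S)$ stretches.
\end{lem}

\begin{proof}
There are at most $S+1$ maximal runs of clean steps.
Consider two consecutive resets in one run.
After the first, $W=0$ and the bar is at most the leader's mean.
If all slots ending between the resets were clean, Lemma~\ref{lem:clean}(a) would keep the bar at most the leader's mean.
Since $W$ is a sum of $\theta-r-1/\rho$ over the leader pulls of an interval, (E2) would then give $W\le\lambda\rho$, which rules out the second reset.
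So a slot that is not clean ends between the two resets.
Such a slot starts before the run, and each lane has at most one.
The run therefore contains at most $J+2$ resets.
\end{proof}

Each win restarts the age of its lane, which makes exploration more intense.
The next lemma shows that this happens rarely on inliers, whatever the adversary has put in the pools.

\begin{lem}\label{lem:wins}
In each lane, the interior slots of a stretch contain $O(\lambda^2)$ wins.
Consequently, lane $j$ has $O(\lambda^4(K\kappa+S)\rho\eps_j)$ interior slots that are young or have a challenger.
\end{lem}

\begin{proof}
Fix a lane $j$ and a stretch.
By Lemma~\ref{lem:clean}(a), an interior slot can be won only by a live ticket.
By the same lemma, after an interior slot with challenger $i$, the bar is at least $\mu_i-\eps_j$ for the rest of the stretch.
From then on, no ticket with mean at most $\mu_i$ is live, including any ticket that $i$ has just won.
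The number of live tickets in a pool thus never grows along the interior slots, and each strong draw from the pool at least halves it.
Over all pools, there are at most $(1+\log_2\tau)^2$ strong draws.
A strong draw is at least half as likely as a live draw, so (E3) gives
\[
\#\{\text{live draws}\}\le8\,\#\{\text{strong draws}\}+9\lambda=O(\lambda^2).
\]

The wins cut the interior slots of the stretch into $O(\lambda^2)$ runs, and ages are distinct within a run.
Each run has at most $2\rho\eps_j$ young slots, and the terms $2\rho\eps_j/a$ of Lemma~\ref{lem:pool} sum to $O(\lambda\rho\eps_j)$ over it.
The terms $q_jK\kappa$ sum to at most $K\kappa\rho\eps_j$ over the entire lane.
Now apply (E3) to each stretch, and use Lemma~\ref{lem:stretch} and $\rho\eps_j\ge1$.
\end{proof}

We next bound the time spent waiting for the best arm.

\begin{lem}\label{lem:needy}
Lane $j$ has at most $S+O(\lambda^2)/q_j$ clean needy slots.
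\end{lem}

\begin{proof}
All but at most $S$ of them are eligible.
By (E3), the number of eligible slots is at most $(2\sum Y+2\lambda)/q_j$.

Each win of $i^\star$ increases its number of tickets in the pool used.
So the winning slots contribute at most $\sum_{k\le\tau}1/k$ to $\sum Y$ for each pool, and $O(\lambda^2)$ in total.

By Lemma~\ref{lem:clean}(b), any other slot with $Y>0$ is eligible but not clean.
In the oblivious model there is no such slot.
In the adaptive model it contains the first round of a burst.
There are then at most $S$ of them, each with $Y\le1/\kappa=1/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encore}]
At most $2S(J+1)$ inlier rounds lie in steps that are not clean.
On the other inlier rounds we write $\Delta_{i_t}=(\theta_t-\mu_{i_t})+(\mu^\star-\theta_t)$, where $\theta_t$ is the current bar.
This leaves three sums to bound.

\paragraph{Sum 1: $\theta_t-\mu_{i_t}$ over leader pulls.}
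Consider a stretch with $m$ leader pulls.
Their sum of $\theta_t-R^t_{i_t}-1/\rho$ is at most the value of $W$ after the last of them, which is at most $\lambda\rho+J+1$.
By (E2), the stretch contributes $O(\lambda\rho+m/\rho)$.
The total is $O(\lambda^2S\rho+\lambda\tau/\rho)$.

\paragraph{Sum 2: $\theta_t-\mu_{i_t}$ over challenger pulls.}
Consider the pulls of one challenger of lane $j$ within one slot and one stretch.
The dismissal rule bounds their total deficit by $n_j\eps_j/2+1$.
By (E1) they contribute at most $n_j\eps_j+1\le2\lambda/\eps_j$.
By Lemmas~\ref{lem:stretch} and~\ref{lem:wins}, there are $O(\lambda^4(K\kappa+S)\rho\eps_j)$ such groups of pulls.
Summing over the lanes gives $O(\lambda^6(K\kappa+S)\rho)$.

\paragraph{Sum 3: $\mu^\star-\theta_t$ over all rounds of clean steps.}
Since $\mu^\star-\theta\le1$, we have
\[
\mu^\star-\theta\le\frac2\rho+\sum_{j=0}^J2\eps_j\,\mathbf 1\{\theta<\mu^\star-2\eps_j\}.
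\]
Suppose that the $j$-th indicator equals one in a clean step.
If the slot of lane $j$ containing this step is interior, then $\theta^0\le\theta$, so the slot is young or needy.
Lemmas~\ref{lem:stretch}, \ref{lem:wins} and~\ref{lem:needy} show that all such steps lie in
\[
O\big(\lambda^4(K\kappa+S)\rho\eps_j+\lambda^2/q_j\big)
\]
slots, and the factor $\lambda^4$ can be replaced by $\lambda^3$, because the proof of Lemma~\ref{lem:wins} gives only $O(\lambda^3S\rho\eps_j)$ young interior slots.
The steps of one slot contribute at most $2\eps_jn_j=2\lambda/\eps_j$, and $\eps_jn_j/q_j=\tau/\rho$.
Summing over $J+1$ lanes and over the $J+1$ rounds of a step gives $O(\lambda^6(K\kappa+S)\rho+\lambda^4\tau/\rho)$.

Adding the three sums proves the theorem.
\end{proof}

\section{Better Bounds for Long Horizons}

With the best $\rho$, Theorem~\ref{thm:encore} gives $\wt O(\sqrt{(K\kappa+S)T})$.
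We now replace $T$ by $C$.

\begin{thm}\label{thm:upper}
In either model, there is an algorithm that is given $K,T,S,C$ and satisfies $\Ex[\Rin]=\wt O(\min\{H,\sqrt{KT}\}+\Gamma)$ for every instance and every $(S,C)$-adversary.
\end{thm}

If $C<K\kappa+S$, then $\Gamma=\Theta(C)$ and the theorem is known.
Indeed, Tsallis-INF has $\Ex[\sum_t\Delta_{i_t}]=O(\min\{H\log T,\sqrt{KT}\}+C)$ against adaptive corruption of at most $C$ rounds \citep{ZS21}.
So assume $C\ge K\kappa+S$, and let $\rho=2^J$ be the largest power of two with $\rho^2\le C/(K\kappa+S)$.
Then
\begin{equation}\label{eq:rho}
(K\kappa+S)\rho+C/\rho=O(\Gamma).
\end{equation}
Let $\lambda=\lceil c_0\ln T\rceil$ for a sufficiently large constant $c_0$.

We use arm elimination \citep{EMM06} on clipped block averages, as shown in Algorithm~\ref{alg:elim}.
Clipping limits the effect of a corrupted block to the scale of the noise in that block.
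Each epoch must last more than $C$ rounds, even when it needs only a few samples, and in the early epochs we hand the spare rounds to ENCORE.

\begin{algorithm}[t]
\caption{Elimination with clipped blocks}
\label{alg:elim}
\begin{algorithmic}[1]
\STATE Set $A=\{1,\dots,K\}$ and $v=1/2$. Start one copy of ENCORE.
\FOR{epochs $m=1,2,\dots$}
  \STATE Set $\gamma=2^{-m}$, \ $w=\max\{\gamma,1/\rho\}$, \ $g=w/\gamma$, \ and $b=\lambda/w^2$.
  \STATE Set $u=1000(\lambda g^2+\kappa g)$, \ $D=\lceil S+C/b\rceil$, \ and $N=|A|u+1000gD$.
  \FOR{each of $N$ consecutive blocks of $b$ rounds}
    \STATE Assign the block to at most one arm of $A$, each with probability $p=u/N$, and pull that arm throughout.
    \STATE If it is unassigned, give it to ENCORE when $m\le J$, and to any arm of $A$ when $m>J$.
  \ENDFOR
  \STATE For $i\in A$, set $\hat\mu_i=v+\frac1u\sum\mathrm{clip}(\bar r-v)$. The sum is over the blocks assigned to $i$, $\bar r$ is the average observed reward in the block, and $\mathrm{clip}$ projects onto $[-7w,7w]$.
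  \STATE Set $v=\max_{i\in A}\hat\mu_i$ and $A=\{i\in A:\hat\mu_i\ge v-2\gamma\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An epoch $m\le J$ has $g=1$ and lasts $O(\lambda^2(K\kappa+S)4^m+C)$ rounds.
These epochs last $O(\lambda^2C)$ rounds in total.
We can therefore run ENCORE with some $\tau=\Theta(\lambda^2C)$ that exceeds this total and satisfies \eqref{eq:params}.
Epoch $m$ lasts at least $ub\ge4^m$ rounds, so only $O(\log T)$ epochs begin, and all have $\gamma\ge1/(2\sqrt T)$.
For the analysis we complete the last epoch, and the run of ENCORE, with extra inlier rounds.
This can only increase the regret.

\begin{lem}\label{lem:estimate}
Suppose that $i\in A$ and $|\mu_i-v|\le6\gamma$ at the start of an epoch.
Conditionally on the past, $|\hat\mu_i-\mu_i|\le\gamma$ with probability at least $1-3e^{-\lambda}$.
\end{lem}

\begin{proof}
First compute the estimate from the stochastic rewards in place of the observed ones.
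Clipping then changes a block's value only if $|\bar r-\mu_i|>w$, and changes it by at most one.
By Hoeffding's inequality, the bias is at most $2e^{-2\lambda}\le\gamma/2$.
Count blocks not assigned to $i$ as zero.
The $N$ terms of the sum are then independent and bounded by $7w$ in absolute value, and their variances sum to at most $49w^2u$.
By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$ the estimate is within $10w(\sqrt{\lambda/u}+\lambda/u)\le\gamma/3$ of its mean.

Next we count the blocks assigned to $i$ that meet $\cC$.
In the oblivious model, at most $2D$ blocks meet $\cC$, and they do not depend on the assignments.
In the adaptive model, at most $D$ blocks immediately follow a corrupted round, and this property is determined before the block is assigned.
Any other block meeting $\cC$ contains the first round of a burst, and there are at most $S=\kappa$ of these.
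In both models, Lemma~\ref{lem:count} bounds the count by $4pD+\lambda+\kappa$ with probability at least $1-e^{-\lambda}$.
The corruption then moves $\hat\mu_i$ by at most
\[
14w\Big(\frac{4D}{N}+\frac{\lambda+\kappa}{u}\Big)\le\frac{70w}{1000g}=0.07\gamma .
\]
The three errors sum to less than $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We claim that with probability at least $1-1/T$, at the start of every epoch,
\begin{equation}\label{eq:inv}
i^\star\in A,\qquad\text{and every $i\in A$ has }\ |\mu_i-v|\le6\gamma\ \text{ and }\ \Delta_i\le8\gamma .
\end{equation}
This holds for $m=1$.
If all estimates of an epoch are accurate to within $\gamma$, then $i^\star$ survives, and every survivor has $|\mu_i-v|\le3\gamma$ and $\Delta_i\le4\gamma$.
Since $\gamma$ is then halved, the claim follows from Lemma~\ref{lem:estimate} and a union bound.

Each round is given to ENCORE before its rewards are drawn, so ENCORE faces i.i.d.\ stochastic rewards with at most $S$ bursts.
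Algorithm~\ref{alg:elim} never uses ENCORE's observations.
In the oblivious model, the rounds given to ENCORE and their corruptions are therefore independent of its coins.
By Theorem~\ref{thm:encore} and \eqref{eq:rho}, these rounds have expected inlier regret $\wt O(\Gamma)$.

Now consider an epoch that starts with \eqref{eq:inv}.
If $m>J$, its unassigned blocks have expected regret at most
\[
8\gamma\cdot1000gDb=O(\lambda S\rho+C/\rho).
\]
In any epoch, the blocks assigned to $i\in A$ have expected regret at most
\[
\Delta_iub=O\big(\lambda^2\Delta_i/\gamma^2+\lambda\kappa\rho\big).
\]
The first of these two terms sums to $O(\lambda^2/\Delta_i)$ over the epochs with $\gamma\ge\Delta_i/8$.
All other terms sum to $\wt O(\Gamma)$ by \eqref{eq:rho}.
This proves the bound $\wt O(H+\Gamma)$.
To get $\wt O(\sqrt{KT}+\Gamma)$, use the bound on assigned blocks only for arms with $\Delta_i>\sqrt{K/T}$.
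The remaining arms cost at most $\sqrt{KT}$ in total over the first $T$ rounds.
\end{proof}

\section{Discussion}

\subsection{Unknown corruption level}\label{sec:unknown}

BARBAR does not need to know $C$, whereas Algorithm~\ref{alg:elim} needs an upper bound on it.
This is unavoidable for the gap-dependent guarantee.
If an algorithm has regret $\wt O(H)$ on all uncorrupted instances, then Lemma~\ref{lem:prefix} applies with $B=\wt O(K)$.
A single prefix then forces $\wt\Omega(C)$, once $C$ exceeds a polylogarithmic threshold.

Against adaptive adversaries it is unavoidable even for the minimax guarantee.
If the uncorrupted regret is always $\wt O(\sqrt{KT})$, then Lemma~\ref{lem:adaptive} gives inlier regret $\wt\Omega(\min\{C,SC\sqrt{K/T}\})$.
For two arms and $S=\sqrt T$ this is $\wt\Omega(C)$, while a player who knows $S$ and $C$ has inlier regret $\wt O(T^{3/4})$ at every corruption level.

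\subsection{Alternative notions of regret}\label{sec:alt}

\citet{GKT19} define the inlier regret as $\Rin'=\max_i\sum_{t\notin\cC}(R^t_i-R^t_{i_t})$.
Our minimax rates hold for $\Ex[\Rin']$ too.
Our lower-bound adversaries decide whether to corrupt a round before seeing its rewards, so $\Ex[\Rin']\ge\Ex[\Rin]$ for them.

For the upper bound, consider the martingale differences $(R^t_i-\mu_i)-(R^t_{i_t}-\mu_{i_t})$.
By Azuma's inequality, with probability at least $1-1/T$ their sum over $I$ is $O(\sqrt{|I|\log T})$ in absolute value, for all arms $i$ and intervals $I$.
The sum over the inliers is the sum over all rounds minus the sums over the bursts.
By Cauchy--Schwarz, $\Ex[\Rin']\le\Ex[\Rin]+\wt O(\sqrt T+\sqrt{SC})$.

ENCORE also gives a bound on dynamic regret.
Suppose that an environment moves among $r$ unknown instances, following a fixed schedule with $S$ segments.
Apply Theorem~\ref{thm:encore} once for each instance, treating the others as bursts, and add the bounds.
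The regret against the best arm of each round is $\wt O((rK+S)\rho+rT/\rho)$, which is $\wt O(\sqrt{r(rK+S)T})$ for the best $\rho$.
For constant $r$ this replaces the product $KS$ of the usual switching bound by a sum.

\subsection{Open questions}

We do not know whether the oblivious minimax rate $\wt\Theta(\sqrt{KT}+\sqrt{SC})$ can be attained without knowing $S$ and $C$.
In the adaptive model, it is open whether one algorithm, given only $B\ge\sqrt{KT}$, can achieve $\wt O(B+\min\{C,KSC/B\})$ for all $S$ and $C$, which would match Lemma~\ref{lem:adaptive}.
Our upper bounds also lose several logarithmic factors, and we do not know how many are necessary.

\appendix

\section{Concentration Inequalities}\label{sec:conc}

Hoeffding's inequality says that a sum of at most $n$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/n}$.
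This gives the bound for (E1).
Bernstein's inequality says that a sum of independent centered variables, bounded by $M$ in absolute value and with total variance $V$, exceeds $\sqrt{2V\lambda}+\frac23M\lambda$ in absolute value with probability at most $2e^{-\lambda}$.

For (E2), let $X$ be the running sum of $R^t_{i_t}-\mu_{i_t}$ over the leader pulls from a fixed round onward, and let $m$ be their running count.
Both $i_t$ and whether round $t$ is a leader pull are determined independently of $R^t$.
By Hoeffding's lemma, $\exp(\pm X/\rho-m/(8\rho^2))$ are supermartingales.
By Markov's inequality, at any fixed round $|X|\le\lambda\rho+m/(8\rho)$ with probability at least $1-2e^{-\lambda}$.

For (E3) we use the following standard form of the multiplicative Chernoff bound.

\begin{lem}\label{lem:count}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal F_s)$, and let $p_s=\Ex[Y_s\mid\mathcal F_{s-1}]$.
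Each of the inequalities
\[
\sum_sY_s\le2\sum_sp_s+\lambda,\qquad\qquad\sum_sp_s\le2\sum_sY_s+2\lambda
\]
fails with probability at most $e^{-\lambda}$.
\end{lem}

\begin{proof}
For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$.
Hence $\exp(\sum_s(Y_s-2p_s))$ and $\exp(\sum_s(p_s/2-Y_s))$ have expectation at most one, and Markov's inequality applies.
\end{proof}

\end{document}
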